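# Two-Round Aggregates Over Hidden Web Databases: The Exact Query Exponent Under Random Attribute Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Thirumuruganathan, Zhang and Das introduced *trans-round* aggregates over databases hidden behind a top-$k$ search form, such as the average price drop since yesterday. They also asked whether an estimator should reissue its old queries or restart. We determine the optimal query exponent for two-round aggregates when the $n$ tuples have independent random attributes, each attribute is independently kept or redrawn between the rounds, and tuples cannot be searched by identifier. We assume $\omega(\log n)$ attributes, with this number and $k$ at most $n^{o(1)}$.

In this model there is an exponent $\gamma\in(0,1/2)$, defined by an inequality over a single attribute, with two properties. With $n^{\gamma+\varepsilon}$ queries per round, every bounded two-round SUM can be estimated to within $o(n)$, under any ranking function. With $n^{\gamma-\varepsilon}$ queries and lexicographic ranking, no adaptive algorithm can do so for the total price drop. For uniform attributes, both reissuing and restarting are polynomially suboptimal. For example, when Boolean attributes flip with probability $0.3$, both need at least $n^{1/2-o(1)}$ queries, while $\gamma\approx0.315$.

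## 1. Introduction

This paper determines how many search queries are needed to compare two snapshots of a hidden database tuple by tuple, when the tuples are edited at random between the snapshots.

**Hidden Web Databases:** Such a database accepts conjunctions of equality predicates and displays at most $k$ matching tuples. A client may issue $G$ queries per round. Liu et al. [1] estimate aggregates in this setting by random *drill downs* in a query tree. RESTART-ESTIMATOR draws new drill downs in every round, REISSUE-ESTIMATOR repeats the old ones, and RS-ESTIMATOR divides its budget between the two.

**Problem Motivations:** The aggregates defined in [1] include sums of a function of *the same tuple in different rounds*. Some, like the change in database size, are differences of single-round aggregates. Others are not, and the example given there is the average drop among products that became cheaper. The variance analysis and experiments of [1] cover only the first kind. We study the second.

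**Challenges:** To observe a price drop, a client must retrieve one tuple twice. If its searchable attributes are edited, yesterday's query may no longer find it. Finding the best strategy raises two difficulties.

- Queries may overlap and need not belong to one tree. We must bound the noise stability of a union of $G$ subcubes, and its volume alone does not give the right bound.
- The client sees entire tuples and adapts to them. It has about as many queries to choose as tuples to aim at, so a union bound over query plans is too weak.

**Outline of Technical Results:** In our model (§2), attribute values follow a distribution $\mu$ on a finite set. Each value is kept with probability $\rho$ and is otherwise redrawn. The exponent $\gamma=\gamma(\mu,\rho)$ is defined in §3.2.

**Theorem 1.1.** *Fix $\mu$, $\rho\in(0,1)$ and $\varepsilon>0$. Let the number of attributes be $m=\omega(\log n)$, and let $m,k\le n^{o(1)}$. In the two-round model of §2:*

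*(a) With probability $1-o(1)$ over the random attributes, the following holds for every ranking, all prices, and every two-round SUM with summands in $[0,1]$. PATTERN-ESTIMATOR issues at most $n^{\gamma+\varepsilon}$ queries per round, is unbiased, and has variance at most $n^{2-\varepsilon/6}$.*

*(b) Under lexicographic ranking, there are two price distributions with the following property. Every randomized adaptive algorithm with at most $n^{\gamma-\varepsilon}$ queries per round misses the total price drop by at least $n/5$, with probability at least $1/2-o(1)$, under one of them. The same holds for the average price drop, with error at least $1/2$.*

Our contributions are:

- A Kraft-type inequality for the noise stability of a union of subcubes, with a converse showing that it gives the exact exponent.
- An estimator attaining that exponent, with an explicit query plan for uniform Boolean attributes.
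- A matching lower bound for adaptive algorithms, based on an online covering argument.

**Paper Organization:** §2 gives the model. §3 analyzes the existing estimators and proves the inequality. §4 and §5 prove parts (a) and (b) of Theorem 1.1. §6 evaluates the Boolean case, §7 reviews related work, and §8 concludes.

## 2. Preliminaries

We first describe the database and its updates, and then the estimation task.

### 2.1 Model of Attribute Updates

**Database and Interface:** There are $n$ tuples. Each has $m$ *descriptive* attributes over a fixed finite domain $U$ with $|U|\ge2$, and a price in $\{0,1,2,3\}$. All $m+1$ attributes are searchable. A query with more than $k$ matches *overflows*: it reports this fact and returns the $k$ best-ranked matches. Each tuple displays an identifier, which cannot be searched.

**Updates:** Let $\mu$ be a distribution on $U$ with full support, and put
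$$T(v,w)=\rho\,\mathbf 1[v=w]+(1-\rho)\mu_w .$$
Tuple $j$ has descriptive values $x_j\in U^m$ in round 1 and $y_j\in U^m$ in round 2. The $nm$ pairs $(x_j[i],y_j[i])$ are independent, each with law $\mu_vT(v,w)$. Prices are arbitrary. The limits $\rho=1$ and $\rho=0$ correspond to the unchanged and the regenerated database of [1, §3.2.1].

We also write $\mu$ and $T$ for their products over several attributes. A *subcube* is the set defined by a conjunction of predicates on descriptive attributes. There are $M=(|U|+1)^m$ subcubes. For a generic pair $(x,y)$, the *stability* of a set $A$ is
$$\operatorname{Stab}(A)=\Pr[x\in A,\ y\in A].$$
The form $\mathbb E[g(x)g'(y)]$ is symmetric and positive semidefinite on one attribute, and hence on products. Therefore
$$\Pr[x\in A,\ y\in B]\le\sqrt{\operatorname{Stab}(A)\operatorname{Stab}(B)}. \tag{1}$$

Define $\kappa=\min_v \log T(v,v)/\log\mu_v$, which lies in $(0,1)$. Since $T(v,w)\le T(w,w)\le\mu_w^\kappa$, every point $x$ and subcube $C$ satisfy
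$$T(x,C)\le\mu(C)^\kappa. \tag{2}$$

**Cells:** Let $K=64(k+\ln M)$ and $\delta=K/(\mu_{\min}n)=n^{-1+o(1)}$. A *cell* is a subcube of measure at most $\delta$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

W.h.p. the descriptive vectors within each round are distinct. A subcube holding $r$ tuples can then be *crawled*, by recursively splitting overflowing queries, with at most $1+|U|mr$ queries.

### 2.2 Objectives of Estimation

A two-round SUM is $Q=\sum_j f_j$, where $f_j\in[0,1]$ is a given function of the two versions of tuple $j$. This includes selection conditions and COUNT, and AVG is a ratio of two such sums. We count only queries, not computation. Algorithms know $n$, $\mu$ and $\rho$.

Single-round sums are easy here. Cut the query tree where the measure first falls to $1/n$ or below, choose a resulting node $C$ with probability $\mu(C)$, crawl it, and divide its sum by $\mu(C)$. W.h.p. all these nodes hold $O(m)$ tuples. The estimate then costs $O(m^2)$ queries and has variance $O(mn^2)$, so $n^{o(1)}$ queries give error $o(n)$.

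## 3. Reissue, Restart, or Neither?

This section shows how the existing estimators behave, and then derives the inequality that limits every query plan.

### 3.1 Motivating Examples

In both examples $\mu$ is uniform, so $\operatorname{Stab}(C)=\mu(C)^{1+\kappa}$ for each subcube $C$. Price is the last level of the query tree.

**Example 1 (Drill downs):** The three estimators of [1] use the tuples of the non-overflowing query at which each drill down ends. By a Chernoff bound, w.h.p. every subcube of measure above $\delta$ overflows. Each drill down then ends inside the first cell on its path.

All paths are among $2G$ independent uniform ones. The expected number of tuples lying in the corresponding cells in both rounds is therefore at most
$$n\left(2G\delta^{1+\kappa}+4G^2\delta^2\right)=n^{o(1)}\left(Gn^{-\kappa}+G^2/n\right).$$
So REISSUE- and RS-ESTIMATOR need $G\ge n^{\min(\kappa,1/2)-o(1)}$ to obtain even one tuple twice with constant probability. For RESTART-ESTIMATOR the first term is absent, and it needs $G\ge n^{1/2-o(1)}$.

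**Example 2 (One subtree):** Crawl a single node of measure $G/n$ in both rounds. In expectation $n(G/n)^{1+\kappa}$ tuples appear twice. This reaches one at $G=n^{\kappa/(1+\kappa)}$, which beats both earlier exponents. The reason is that a tuple leaving one of the issued queries often enters another. We will see that this plan is not optimal either.

### 3.2 Theoretical Analysis

For $g:U\to[0,\infty)$, let
$$Z(g)=\sum_{v,w}\mu_vT(v,w)g_vg_w=\rho\,\mathbb E_\mu[g^2]+(1-\rho)(\mathbb E_\mu g)^2 .$$
Call a pair $(q,s)$ with $q>0$ and $s\ge0$ *admissible* if
$$Z\big((c+a)^{1/(2q)}\big)^q\le c+\sum_v\mu_v^s\,a_v\qquad\text{for all }c\ge0,\ a\in[0,\infty)^U. \tag{3}$$
Here $c+a$ denotes the function $v\mapsto c+a_v$. The exponent of Theorem 1.1 is
$$\boxed{\ \gamma=\sup\{\,s-q:\ (q,s)\text{ is admissible}\,\}.\ }$$

**Theorem 3.1.** *If $(q,s)$ is admissible and $A$ is the union of subcubes $C_1,\dots,C_r$, then*
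$$\operatorname{Stab}(A)^q\le\sum_i\mu(C_i)^s .$$

*Proof.* We use induction on the number of attributes. With no attributes the claim is immediate.

Otherwise, let $C_i'$ be the projection of $C_i$ that omits the last attribute. Let $c$ be the sum of $\mu(C_i')^s$ over the subcubes that leave this attribute free. Let $a_v$ be the same sum over those that fix it to $v$. The section $A_v$ of $A$ at value $v$ is the union of the projections in these two groups. By induction, $\operatorname{Stab}(A_v)\le(c+a_v)^{1/q}$.

Conditioning on the last attribute and using (1),
$$\operatorname{Stab}(A)\le\sum_{v,w}\mu_vT(v,w)\sqrt{\operatorname{Stab}(A_v)\operatorname{Stab}(A_w)}\le Z\big((c+a)^{1/(2q)}\big).$$
Now apply (3), whose right side equals $\sum_i\mu(C_i)^s$. ∎

**Theorem 3.2.** $\ 0<\gamma<\kappa/(1+\kappa)<\min(\kappa,1/2)$.

*Proof.* Hypercontractivity on finite spaces [2, Chapters 9–10] gives a $p\in(1,2)$ such that $Z(g)\le(\mathbb E_\mu g^p)^{2/p}$ for all $g\ge0$. For a uniform bit one may take $p=1+\rho$. Thus $(p/2,1)$ is admissible, and $\gamma>0$.

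Let $v$ attain the minimum defining $\kappa$, and set $c=0$ in (3). The choice $a\equiv1$ gives $s\le1$. Taking $a$ to be the indicator of $v$ gives $s\le(1+\kappa)q$. Hence
$$s-q\le \frac{s\kappa}{1+\kappa}\le\frac{\kappa}{1+\kappa}.$$

If $\gamma$ equalled this bound, then $(1/(1+\kappa),1)$ would be admissible by continuity. Test this pair with small $c>0$, with $a_v=1-c$, and with $a_w=0$ for $w\ne v$. The right side of (3) is $\mu_v+O(c)$. The left side is at least
$$\Big(\mu_v^{1+\kappa}+2(1-\rho)\mu_v(1-\mu_v)\,c^{(1+\kappa)/2}\Big)^{1/(1+\kappa)}=\mu_v+\Omega\big(c^{(1+\kappa)/2}\big).$$
This is a contradiction, because $\kappa<1$. The last inequality of the theorem follows from $0<\kappa<1$. ∎

## 4. PATTERN-ESTIMATOR

We now show that Theorem 3.1 is tight in the exponent, and turn the resulting query plans into an unbiased estimator.

### 4.1 Key Idea: Overlapping Queries

A *pattern* is a nonempty family $F$ of subcubes of $U^\ell$, for some $\ell$. Write $\operatorname{Stab}(F)$ for the stability of its union, and $\mu^*(F)=\max_{C\in F}\mu(C)$. We begin with a converse to Theorem 3.1.

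**Lemma 4.1.** *Let $q>0$ and $s\ge0$. If every pattern satisfies $\operatorname{Stab}(F)^q\le|F|\,\mu^*(F)^s$, then $(q,s)$ is admissible.*

*Proof.* Fix $c$ and $a$. Write $Z=Z((c+a)^{1/(2q)})$, and let $W$ be the right side of (3). We may assume $Z>0$.

Give each subcube $C$ of $U^\ell$ a weight $\omega(C)$, with a factor $c$ for each free attribute and a factor $a_v$ for each attribute fixed to $v$. Then
$$H(x):=\prod_{i=1}^{\ell}(c+a_{x[i]})=\sum_{C\ni x}\omega(C),\qquad\sum_C\omega(C)\mu(C)^s=W^\ell .$$

Under permutations of the attributes, the points and the subcubes each fall into at most $L=(\ell+1)^{|U|}$ orbits. The function $H$ has a constant value $H_A$ on each orbit $A$ of points. In the seminorm $\mathbb E[g(x)g(y)]^{1/2}$, the function $H^{1/(2q)}$ has size $Z^{\ell/2}$. By the triangle inequality, some orbit $A$ satisfies
$$Z^{q\ell}\le L^{2q}H_A\operatorname{Stab}(A)^q. \tag{4}$$

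Some orbit $\mathcal C$ of subcubes contributes at least $H_A/L$ to $H(x)$ for one, and hence every, $x\in A$. Let $\omega_0$ and $\mu_0$ be the common weight and measure of its members. A uniform member of $\mathcal C$ contains a given $x\in A$ with probability at least $1/t$, where $t=L\omega_0|\mathcal C|/H_A\ge1$.

By random choice and a union bound, at most $t(\ell\ln|U|+2)$ members of $\mathcal C$ cover $A$. Applying the hypothesis to this cover,
$$\operatorname{Stab}(A)^q\le(\ell\ln|U|+2)\,t\mu_0^s\le(\ell\ln|U|+2)\,LW^\ell/H_A .$$
Together with (4), this gives $Z^{q\ell}\le\operatorname{poly}(\ell)\,W^\ell$. Letting $\ell\to\infty$ yields $Z^q\le W$. ∎

**Theorem 4.2.** *For every fixed $\xi>0$ there are patterns $F$ on $\ell=O(\log n)$ attributes with*
$$|F|=O(n^{\gamma+\xi}),\qquad\mu^*(F)\le n^{-1+\xi},\qquad\operatorname{Stab}(F)=\Omega(n^{-1-\xi}).$$

*Proof.* Associate with each pattern the nonnegative vector
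$$(g,d,e)=\big(\ln|F|,\ -\ln\mu^*(F),\ -\ln\operatorname{Stab}(F)\big).$$
These vectors add under the product $\{C\times C':C\in F,\ C'\in F'\}$. Let $\mathcal K$ be the convex cone generated by them and by $(1,0,0)$, $(0,-1,0)$ and $(0,0,1)$. We claim that its closure contains $(\gamma,1,1)$.

Suppose not. Then some functional $rg-sd+qe$ is nonnegative on $\mathcal K$ and negative at $(\gamma,1,1)$. The three extra generators force $r,s,q\ge0$, and negativity forces $s>0$. The pattern consisting of all points of $U^1$ has $d>0$ and $e=0$, so $r>0$.

Normalize $r=1$, so that $s-q>\gamma$. If $q=0$, increase it slightly, preserving this inequality. Nonnegativity on patterns is now exactly the hypothesis of Lemma 4.1. Thus $(q,s)$ is admissible, contradicting the definition of $\gamma$.

The claim gives finitely many patterns $F_i$ and weights $t_i\ge0$ with
$$\sum_i t_ig_i\le\gamma+\xi,\qquad\sum_i t_id_i\ge1-\xi,\qquad\sum_i t_ie_i\le1+\xi .$$
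Take the product of $\lceil t_i\ln n\rceil$ copies of each $F_i$. ∎

### 4.2 Algorithm PATTERN-ESTIMATOR

Let $\xi=\varepsilon/5$. Take $F$ from Theorem 4.2, and let $A\subseteq U^\ell$ be its union. A *signature* is an injection $\sigma:[\ell]\to[m]$, which places the pattern on $\ell$ attributes of the database. Define
$$Y_j(\sigma)=\mathbf 1[\,x_j\circ\sigma\in A,\ y_j\circ\sigma\in A\,],\qquad p_j=\mathbb E_\sigma Y_j(\sigma),$$
where $\sigma$ is uniform. The client can compute $p_j$ once it has seen both versions of tuple $j$.

> **Algorithm 1: PATTERN-ESTIMATOR**
>
> 1. Draw $R=\lceil n^{2\xi}\rceil$ independent uniform signatures.
> 2. In each round, crawl every subcube of $F$ under every signature.
> 3. For each signature $\sigma$, compute $\widetilde Q(\sigma)=\sum_{j:\,Y_j(\sigma)=1}f_j/p_j$.
> 4. Output the average of these $R$ values.

*Proof of Theorem 1.1(a).* Every high-probability event below depends only on the descriptive attributes.

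*Query cost.* A subcube of measure at most $n^{-1+\xi}$ holds more than $6n^\xi$ tuples with probability at most $2^{-6n^\xi}$. Since $\ln M=n^{o(1)}$, w.h.p. none does in either round. The cost per round is then
$$R\,|F|\cdot O(mn^\xi)\le n^{\gamma+4\xi+o(1)}\le n^{\gamma+\varepsilon}.$$

*Unbiasedness.* Since $m=\omega(\log n)$, w.h.p. every tuple exhibits every value pair $(v,w)$ on $(1\pm o(1))\,m\mu_vT(v,w)$ attributes. Also $\ell=o(m)$. Sampling $\ell$ attributes without replacement therefore gives each pair of strings at least $(1-o(1))^\ell=n^{-o(1)}$ times its probability under the product law. Hence, uniformly in $j$,
$$p_j\ge n^{-o(1)}\operatorname{Stab}(F)\ge n^{-1-\xi-o(1)}.$$
In particular every $p_j$ is positive, so $\mathbb E_\sigma\widetilde Q(\sigma)=Q$.

*Variance.* With the convention $0/0=0$, and because $0\le f_j\le1$,
$$\mathbb E_\sigma\widetilde Q(\sigma)^2\le\sum_j\frac1{p_j}+V,\qquad V=\sum_{j\ne j'}\mathbb E_\sigma\frac{Y_j(\sigma)Y_{j'}(\sigma)}{p_jp_{j'}} .$$
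For fixed $\sigma$ and a random database, the variables $Y_j(\sigma)/p_j$ are independent. Their mean does not depend on $\sigma$, because the attributes are exchangeable. Averaging over $\sigma$ shows that this mean is at most one.

Thus $\mathbb EV\le n^2$, and w.h.p. $V\le n^{2+\xi}$. The variance of the output is at most $n^{2+\xi+o(1)}/R\le n^{2-\varepsilon/6}$. ∎

The estimator does not need the displayed identifiers. W.h.p. the fraction of attributes on which $x_j$ and $y_{j'}$ agree is $\rho+(1-\rho)\sum_v\mu_v^2+o(1)$ when $j=j'$, and $\sum_v\mu_v^2+o(1)$ otherwise. This suffices to match the versions.

## 5. Lower Bound for Adaptive Algorithms

We first bound what an adaptive client can achieve when each query reveals a whole cell. We then reduce the top-$k$ interface to this setting.

### 5.1 The Limits of Adaptivity

A *cell algorithm* adaptively chooses $G$ cells per round and receives all tuples in each. Define
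$$\Phi=n\max_{A,B}\Pr[x\in A,\ y\in B],\qquad\tau=\max_{x,\ \text{cells }C}T(x,C).$$
Here and in the next lemma, $A$ and $B$ range over unions of at most $G$ cells. Thus $\Phi$ is the largest expected number of tuples that a *nonadaptive* plan sees twice.

Let $S$ be the set of tuples seen in round 1, and let $\nu=\sum_{j\in S}T(x_j,\cdot)$. The measure $\nu$ describes where those tuples are expected to move.

**Lemma 5.1.** *Fix the prices, and suppose $G\ge1$ and $G\delta\le1/2$. Every deterministic cell algorithm satisfies*
$$\mathbb E\max_B\nu(B)\le16\Phi+(G\tau+8\Phi)\log_2(3GM^2).$$

The proof maintains a growing set of "covered" destinations, using the multiplicative weights of online set cover [3]. Little mass ever lands on covered destinations, and no single cell collects much of the rest.

*Proof.* **Step 1: Revealing the tuples.** Let $C_1,\dots,C_G$ be the cells queried in round 1, and let $A$ be their union. Answer query $i$ in $n$ steps, one per tuple. If tuple $j$ is still unseen, its step reveals whether $x_j\in C_i$, and if so reveals $x_j$.

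Put $\nu_t=T(x_j,\cdot)$ if step $t$ discovers tuple $j$, and $\nu_t=0$ otherwise. Then $\nu=\sum_t\nu_t$. Let $\bar\nu_t$ be the expectation of $\nu_t$ given the earlier steps, and let $\bar\nu=\sum_t\bar\nu_t$.

Just before its step in query $i$, an unseen tuple has law $\mu$ conditioned on avoiding $C_1,\dots,C_{i-1}$. These cells have total measure at most $1/2$. Hence
$$\bar\nu_t(\cdot)\le2\Pr\big[x\in C_i\setminus(C_1\cup\dots\cup C_{i-1}),\ y\in\cdot\,\big].$$
Summing, on every execution $\bar\nu(\cdot)\le2n\Pr[x\in A,\ y\in\cdot\,]$, where $A$ is treated as a fixed set. By splitting cells into groups of $G$, any union $B'$ of $r$ cells satisfies
$$\bar\nu(B')\le2\Phi(1+r/G). \tag{5}$$

**Step 2: Weights.** Let $\lambda=\tau+8\Phi/G$. Give each cell the weight $w_0(C)=1/M$. At step $t$ define
$$H_t=\Big\{y:\sum_{C\ni y}w_{t-1}(C)\ge1\Big\},\qquad b_t(C)=\frac{\bar\nu_t(C\setminus H_t)}{\lambda},$$
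$$w_t(C)=w_{t-1}(C)\,(1+b_t(C)).$$
All three are determined before the outcome of step $t$.

Let $w$ denote the final weights. Put $W=\sum_Cw(C)$ and $\psi(y)=\min\{1,\sum_{C\ni y}w(C)\}$.

Fix an execution, and select each cell independently with probability $\min\{1,w(C)\}$. A point $y$ lies in a selected cell with probability at least $(1-1/e)\psi(y)\ge\psi(y)/2$. Averaging (5) over the selection gives
$$\sum_y\psi(y)\bar\nu(y)\le4\Phi(1+W/G). \tag{6}$$

Weights only increase, so $\sum_{C\ni y}w_{t-1}(C)\le\psi(y)$ whenever $y\notin H_t$. Adding all weight increments and using (6),
$$W\le1+\frac1\lambda\sum_t\sum_{y\notin H_t}\bar\nu_t(y)\sum_{C\ni y}w_{t-1}(C)\le1+\frac{4\Phi}{\lambda}\Big(1+\frac WG\Big)\le1+\frac{G+W}2 .$$
Therefore $W\le3G$ on every execution, and the left side of (6) is at most $16\Phi$.

**Step 3: The actual mass.** Put $X_t(C)=\nu_t(C\setminus H_t)/\lambda$, which lies in $[0,1]$. For every $B$,
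$$\nu(B)\le\sum_t\nu_t(H_t)+G\lambda\max_C\sum_tX_t(C). \tag{7}$$
The first term has expectation $\mathbb E\sum_t\bar\nu_t(H_t)\le16\Phi$, because $\psi=1$ on each $H_t$.

For the second term, $X_t(C)$ has conditional mean $b_t(C)$, and $2^X\le1+X$ on $[0,1]$. So the running product of $2^{X_t(C)}/(1+b_t(C))$ is a supermartingale starting at one. Its final denominator is $Mw(C)\le3GM$. It follows that
$$\mathbb E\,2^{\sum_tX_t(C)}\le3GM .$$
Summing over cells and applying Jensen's inequality gives $\mathbb E\max_C\sum_tX_t(C)\le\log_2(3GM^2)$. Substitute this into (7). ∎

**Corollary 5.2.** *Let $G\le n^{\gamma-\varepsilon}$, and let the prices be independent of the descriptive attributes. Then any randomized cell algorithm sees some tuple in both rounds with probability $n^{-\Omega(1)}$.*

*Proof.* We may assume $G\ge1$. Fix the prices and the algorithm's coins. Condition on all $x_j$, which determine $S$, and on $y_j$ for $j\notin S$.

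Run round 2 with the tuples of $S$ deleted, extending the algorithm arbitrarily to impossible answers. Let $B$ be the union of the cells it queries. If no $y_j$ with $j\in S$ lies in $B$, the real execution is identical to this one and sees no tuple twice. The conditional probability of a repeat is therefore at most $\nu(B)$. The unconditional probability is at most the bound of Lemma 5.1, which applies because $\gamma<1/2$.

Choose an admissible pair with $s-q>\gamma-\varepsilon$. By (1) and Theorem 3.1,
$$\Phi\le n\,(G\delta^s)^{1/q}\le n^{(\gamma-\varepsilon-s+q)/q+o(1)}=n^{-\Omega(1)}.$$
By (2) and Theorem 3.2, $G\tau\le n^{\gamma-\varepsilon-\kappa+o(1)}=n^{-\Omega(1)}$. Finally, $\log_2(3GM^2)=n^{o(1)}$. ∎

### 5.2 From Cells to the Top-$k$ Interface

*Proof of Theorem 1.1(b).* Draw the round-1 prices independently and uniformly from $\{0,1,2,3\}$. Consider two ways of updating them.

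- World 1 exchanges $0\leftrightarrow1$ and $2\leftrightarrow3$.
- World 2 exchanges $0\leftrightarrow2$ and $1\leftrightarrow3$.

W.h.p. the total drop is $n/2+o(n)$ in World 1 and $n+o(n)$ in World 2. The average drop, among tuples that became cheaper, is 1 and 2 respectively. An estimate of the stated accuracy thus identifies the world.

Rank the tuples lexicographically by their descriptive attributes, and let $v^*$ be the best value in $U$. In either world and either round, a subcube of measure at least $K/n$ holds at least $K/4$ tuples of a given price in expectation. It holds at most $k$ of them with probability at most $e^{-K/32}\le M^{-2}$. So w.h.p. every such subcube holds more than $k$ tuples of each price in both rounds.

On this event, one cell suffices to answer any search query. Let $C$ be the descriptive part of the query.

- If $C$ is a cell, its contents determine the answer.
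- Otherwise, fix the free attributes of $C$ to $v^*$, in order, until the measure first falls to $\delta$ or below. This happens eventually, because $\mu_{\max}^m\le1/n$. The resulting cell has measure at least $K/n$, and its tuples outrank all other tuples of $C$. The query therefore overflows and its top $k$ tuples lie in this cell, with or without a price predicate.

Up to an event of probability $o(1)$, the algorithm is thus simulated by a cell algorithm with the same budget.

Now fix the descriptive attributes and the coins. Consider a possible transcript of the cell algorithm that shows $r$ tuples, none of them in both rounds. It has probability $4^{-r}$ in each world, since both price updates are permutations. By Corollary 5.2, the two transcript distributions are at total variation distance $o(1)$. Every test of the world therefore errs with probability at least $1/2-o(1)$ in one of them. ∎

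## 6. Evaluation for Boolean Attributes

This section computes $\gamma$ for uniform bits and identifies an optimal pattern. Let $\eta=(1-\rho)/2$ be the probability that a bit flips.

### 6.1 The Exponent

Here $Z(g)=\frac{1-\eta}2(g_0^2+g_1^2)+\eta g_0g_1$. Put $\theta=2^{-s}$. Admissibility requires $\theta\ge1/2$. For a given function $c+a$, the right side of (3) is then smallest when $c$ is the minimum of that function. By homogeneity, (3) reduces to
$$\varphi_q(r):=\Big(\tfrac{1-\eta}2\big(1+r^{1/q}\big)+\eta\,r^{1/(2q)}\Big)^q\le\theta+(1-\theta)r\qquad(0\le r\le1). \tag{8}$$
Since $\varphi_q(1)=1$ and $\varphi_q'(1)=1/2$, condition (8) itself implies $\theta\ge1/2$. Thus
$$\gamma=\sup_{q>0}\ \inf_{0\le r<1}\Big[\log_2\frac{1-r}{\varphi_q(r)-r}-q\Big].$$

The table gives rounded numerical values. The RESTART and REISSUE/RS columns are the lower bounds of Example 1.

| $\eta$ | RESTART | REISSUE / RS | One subtree | Optimum $\gamma$ |
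|---|---|---|---|---|
| 0.10 | 0.500 | 0.152 | 0.132 | **0.117** |
| 0.25 | 0.500 | 0.415 | 0.293 | **0.267** |
| 0.30 | 0.500 | 0.500 | 0.340 | **0.315** |
| 0.40 | 0.500 | 0.500 | 0.424 | **0.408** |

Ordinary hypercontractivity is the case $s=1$. It yields only $\gamma\ge\eta$.

### 6.2 An Explicit Optimal Pattern

The optimal plan fixes target values for $O(\log n)$ attributes and queries random subsets of about $\log_2n$ of these predicates.

**Theorem 6.1.** *For uniform bits and each $\eta\in(0,1/2)$, there is $\alpha\in(0,1)$ with the following property. Let $d=\lceil\log_2n\rceil$ and $\ell=\lceil d/\alpha\rceil$. Then $n^{\gamma+o(1)}$ independent random conjunctions, each setting $d$ of the $\ell$ attributes to 1, w.h.p. form a pattern of stability at least $n^{-1-o(1)}$.*

*Proof.* Logarithms are in base two.

**Step 1: A family of admissible pairs.** For $z\in(0,1)$, choose positive $u=(u_0,u_1)$ with $u_0/u_1=z$ and $Z(u)=1$. Then $u_0<1<u_1$. Reweight the law of a pair of bits $(x,y)$ by $u_xu_y$. The new law has both marginals equal to Bernoulli$(\pi)$, where
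$$\pi=u_1\big((1-\eta)u_1+\eta u_0\big)/2.$$
Its relative entropy from the old law is
$$J=2\big(\pi\log u_1+(1-\pi)\log u_0\big)>0 .$$

The convex function $p\mapsto\pi u_1^{-p}+(1-\pi)u_0^{-p}$ starts at one with negative slope and tends to infinity. It returns to one at a unique $p>0$, which is continuous in $z$. Set $q=p/2$ and $\theta=\pi u_1^{-p}<\pi$. Then $1-\theta=(1-\pi)u_0^{-p}$, and the binary relative entropy satisfies
$$D(\pi\|\theta)=qJ. \tag{9}$$

Let $h(r)=\varphi_q(r)-\theta-(1-\theta)r$ and $r_0=z^p$. Direct calculation gives $\varphi_q(r_0)=u_1^{-p}$ and $r_0\varphi_q'(r_0)=(1-\pi)u_1^{-p}$. Hence $h(r_0)=h'(r_0)=h(1)=0$. By Rolle's theorem, $h''(r_1)=0$ for some $r_1\in(r_0,1)$.

Write $\beta=\eta/(1-\eta)$. Differentiating twice shows that $h''(t^p)$ has the sign of
$$(2-p)(1+\beta^2)-2\beta^2-(p-1)\beta\,(t+1/t).$$
This is positive if $p\le1$, so $p>1$. It is then increasing in $t\in(0,1]$. Thus $h$ is concave on $[0,r_1]$, where it lies below its zero tangent at $r_0$. It is convex on $[r_1,1]$, with nonpositive values at both ends. So (8) holds, and
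$$\theta\ge1/2,\qquad\log(1/\theta)-q\le\gamma. \tag{10}$$

**Step 2: Choosing $z$.** Let $\alpha=(\pi-\theta)/(1-\theta)\in(0,1)$. As $z\to0$, we have $J\to\log(2/(1-\eta))>1$, so eventually $J>\alpha$.

As $z\to1$, we have $\pi\to1/2$. Combining (9) with $q>1/2$, $\theta\ge1/2$ and the bound $D(\pi\|\theta)\le(\pi-\theta)^2/(\theta(1-\theta)\ln2)$ gives
$$J/\alpha\le4(\pi-1/2)/\ln2\to0 .$$
By continuity, some $z$ has $J=\alpha$. Fix this $z$.

**Step 3: Covering a sphere.** Let $A\subseteq\{0,1\}^\ell$ consist of the strings of weight $w=\lceil\pi\ell\rceil$. Under the reweighted product law, both strings lie in $A$ with probability $2^{-o(\ell)}$, by Stirling's formula. Undoing the reweighting,
$$\operatorname{Stab}(A)=2^{-\ell J-o(\ell)}=n^{-1-o(1)}.$$

A random conjunction contains a given point of $A$ with probability $1/N$, where
$$N=\binom\ell d\Big/\binom wd=\binom\ell w\Big/\binom{\ell-d}{w-d}.$$
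So $\lceil\ell N\rceil$ random conjunctions cover $A$ w.h.p. Since $w/\ell\to\pi$ and $(w-d)/(\ell-d)\to\theta$, Stirling's formula, (9) and (10) give
$$\log N=d\log(1/\theta)-\ell D(\pi\|\theta)+o(d)=d\big(\log(1/\theta)-q\big)+o(d)\le\gamma d+o(d).$$
∎

## 7. Related Work

**Hidden Web Databases:** Dasgupta et al. [4] gave unbiased drill-down estimators for static databases. Liu et al. [1] is the closest work, and supplies the interface, the rounds, the trans-round aggregates and the three baselines. Later work uses the dynamic setting to detect exceptional aggregates [5]. Sheng et al. [6] proved tight bounds for crawling one snapshot. We know of no earlier query lower bound for trans-round aggregates.

**Estimation over Changing Data:** Rotation sampling [7] assumes that a sampled unit can be contacted again. Dynamic trace estimation and its generalizations [8, 9] track linear functionals of a slowly varying object. In our setting, locating the same unit again is the dominant cost.

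**Noise Stability and Similarity Search:** Theorem 3.1 follows the tensorization method of Bonami [10] and Ahlswede and Gács [11], and Lemma 4.1 uses the standard tensor-power and type arguments. What we add is the covering cost $\sum_i\mu(C_i)^s$ in place of volume. Repeating a random conjunction is the bit-sampling hash of Indyk and Motwani [12]. The advantage of ball-like sets over subcubes appears in Dubiner's bucketing codes [13] and in Bogdanov and Mossel's work on common randomness [14]. Related filters appear in set similarity search [15]. These works do not charge a set for the conjunctive queries needed to retrieve it.

**Online Covering:** The weight update in Lemma 5.1 is adapted from Alon et al. [3]. We use it within the analysis, to compare an adaptive client with the best fixed plan.

## 8. Conclusion and Future Work

Under independent random attribute updates, with $m=\omega(\log n)$, $m,k\le n^{o(1)}$ and no search by identifier, $\gamma$ is the exact query exponent for bounded two-round aggregates in the worst case over rankings. For uniform attributes, the estimators of [1] can be improved by a polynomial factor, and no algorithm improves the exponent further.

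Three cases remain open: (1) aggregates over three or more rounds, (2) correlated or adversarial edits to the descriptive attributes, and (3) specific rankings that stay stable under edits, which our lower bound does not cover.

## References

[1] W. Liu, S. Thirumuruganathan, N. Zhang, G. Das. Aggregate estimation over dynamic hidden web databases. arXiv:1403.2763, 2014.

[2] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

[4] A. Dasgupta, X. Jin, B. Jewell, N. Zhang, G. Das. Unbiased estimation of size and other aggregates over hidden web databases. *SIGMOD*, 2010.

[5] Discover aggregates exceptions over hidden web databases. arXiv:1611.06417, 2016.

[6] C. Sheng, N. Zhang, Y. Tao, X. Jin. Optimal algorithms for crawling a hidden database in the web. *PVLDB*, 2012.

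[7] H. D. Patterson. Sampling on successive occasions with partial replacement of units. *J. Roy. Statist. Soc. B*, 1950.

[8] D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219, 2022.

[9] P. Gokhale, M. Khodak, S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.

[10] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

[11] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[12] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[13] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory*, 2010.

[14] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

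[15] T. D. Ahle, J. B. T. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. *FOCS*, 2020.
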